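\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\allowdisplaybreaks
\title{An Instance-Optimal Algorithm with Exact Feasibility for Stochastic Inverse Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
A stochastic inverse variational inequality asks for a control whose mean response, observed only through noise, lies in a convex target set and satisfies an optimality condition there. Existing methods make a residual small but need not place the response in the target. We determine how small the optimality gap of an exactly feasible control can be made from a given number of observations. The answer holds for every monotone Lipschitz response and every compact convex target that admits a strictly feasible control, and it is sharp up to logarithmic factors in the sample size and a lower-order term. Let $\Gamma(s)$ be the least gap among controls whose response stays in the target with probability $3/4$ after a Gaussian perturbation of size $s$ per coordinate. Under sub-Gaussian noise of level $\sigma$, our method returns a feasible control with gap at most $\Gamma(s)$ after $\tilde{\mathcal O}(\sigma^2/s^2)$ observations, plus a term of order $1/s$. With $\sigma^2/(90s^2)$ observations, no method can reliably do better than $\Gamma(s)$, even if it knows the response map up to a small random shift.

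\section{INTRODUCTION}
Inverse variational inequalities \cite{he1999,he2010,he2011} model a regulator who chooses tolls or taxes $x$, observes the equilibrium flows $F(x)$ that result, and wants those flows to respect a set of constraints. Let $X\subset\R^n$ be compact and convex, and let $F:\R^n\to\R^n$. The Stochastic Inverse Variational Inequality (SIVI) problem is to find $x^*\in\R^n$ with
\begin{equation}\label{sivi}
F(x^*)\in X\qquad\mbox{and}\qquad \langle y-F(x^*),x^*\rangle\ge0\quad\forall y\in X,
\end{equation}
when $F(x)=\E[G(x,\xi)]$ is available only through samples of $G$. We call $x$ \emph{feasible} if $F(x)\in X$, and we measure the error in the second condition by
\[
\gap(x)\triangleq\max_{y\in X}\langle F(x)-y,x\rangle .
\]

Alizadeh, Parra Polanco and Jalilzadeh \cite{apj} gave the first convergence rate for \eqref{sivi}. For co-coercive $F$, their method reduces the Euclidean norm of a projection residual to $\epsilon$ with roughly $\epsilon^{-6}$ samples. Smith, Alizadeh and Jalilzadeh \cite{saj} treat monotone Lipschitz maps with roughly $\epsilon^{-8}$ samples. Problem \eqref{sivi} is also a monotone inclusion, and near-optimal bounds on the Euclidean residual are now known for monotone equations, variational inequalities and inclusions \cite{chenluo,jlz,alacaoglu,leekim}. Their leading term is the total noise variance divided by $\epsilon^2$.

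A small residual does not give the regulator feasibility. In an ordinary variational inequality one simply projects onto $X$, but here the constraint is on the output of an unknown map. Example 1 gives an affine problem on which the iterates of \cite{apj} are feasible with probability at most $2^{-n}$, whatever the batch sizes. One can shrink $X$ by $\epsilon$ and drive the residual below $\epsilon$. With noise of size $\sigma$ in each coordinate, however, the bounds above then ask for $n\sigma^2/\epsilon^2$ samples, while checking that a given control keeps $n$ flows within their capacities takes only about $\sigma^2\log(n)/\epsilon^2$.

We show that, for every target set, finding a good feasible control takes essentially no more samples than checking one. Let $\zeta\sim\mathcal N(0,I_n)$ and define
\begin{equation}\label{core}
X_s\triangleq\{y:\ \PP(y+s\zeta\in X)\ge 3/4\},\qquad
\Gamma(s)\triangleq\min\{\gap(x):\ F(x)\in X_s\}.
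\end{equation}
We call $X_s$ the \emph{Gaussian core} of $X$ at scale $s$. Under Gaussian noise and for $s=\sigma/\sqrt N$, it consists of the responses for which an average of $N$ observations lands in $X$ three times out of four. Thus $\Gamma(s)$ is the best gap available to someone who knows $F$ exactly and only has to pass this check. Our results are as follows.
\begin{itemize}
\item[(i)] For monotone $L$-Lipschitz $F$, the proposed method returns, with high probability, a feasible control with gap at most $\Gamma(s)$. It uses $\tilde{\mathcal O}(\sigma^2/s^2+LD/s+1)$ samples, where $D$ is a bound on the controls supplied by a Slater condition (Theorem \ref{th:rate}).
\item[(ii)] Around every such instance, any method with at most $\sigma^2/(90s^2)$ samples is infeasible or has gap at least $\Gamma(s)$ with probability at least $1/8$ (Theorem \ref{th:lower}).
\end{itemize}
Hence $\Gamma$ describes the statistical difficulty of each individual SIVI, in the spirit of the local minimax theory of \cite{zcdl}. For polytopes with polynomially many facets, (i) saves a factor $n$, up to logarithms, in the leading term of the Euclidean bounds.

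The main obstacle is that the errors one can tolerate depend on where the unknown optimal response lies in $X$. No residual norm chosen in advance captures this, even when $X$ is a ball (Example 2). We measure errors in the Macbeath region \cite{macbeath,bl} of the current response, which is the largest subset of $X$ symmetric about that response. Monotonicity then shows that each recentering either certifies the desired accuracy or halves a proxy for the gap, in any dimension.

Each recentering calls a subroutine that works in one fixed norm. We regard this subroutine as a tool and assemble it from known ideas, credited in the appendix. Residual bounds in general norms, with the same Gaussian quantity, were obtained for contractive maps in \cite{mou}. Feasibility under noise has also been studied for linear or parametric models in safe learning and safe pricing \cite{ukk,hta}. Those works keep every query feasible, whereas we use no parametric model and constrain only the output.

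Section \ref{sec:pre} collects the assumptions and two elementary lemmas. Section \ref{sec:method} presents the Recentered Interior Target (RIT) method, and Section \ref{sec:rate} proves the upper and lower bounds. Section \ref{sec:ex} works out polyhedral and spherical targets.

\section{PRELIMINARIES}\label{sec:pre}
We begin with notation and the standing assumptions.

{\bf Notations.} The Euclidean norm is $\|\cdot\|$, its unit ball is $\B$, and $\Delta$ is the diameter of $X$. An origin-symmetric convex body $K$ is the unit ball of a norm $\|\cdot\|_K$. The notation $\mathcal O$ hides universal constants, and $\tilde{\mathcal O}$ also hides logarithmic factors. We write
\[
d(y,x)\triangleq\langle y,x\rangle-\min_{y'\in X}\langle y',x\rangle,\qquad
h_s(x)\triangleq\min_{y\in X_s}d(y,x),\qquad
M(y)\triangleq(X-y)\cap(y-X).
\]
The quantity $d(y,x)$ is the depth of $y$ in direction $x$. It is affine in $y$ and nonnegative for $y\in X$, and $\gap(x)=d(F(x),x)$. The Macbeath region of $y\in X$ is $y+M(y)$.

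\begin{assumption}\label{as:F}
The map $F$ is monotone and $L$-Lipschitz for some $L>0$: for all $x,x'\in\R^n$,
\[
\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
Each oracle call uses a fresh independent copy of $\xi$. There are $\sigma,\nu\ge0$ such that, at every $x$, the error splits as $G(x,\xi)-F(x)=w^{(1)}+w^{(2)}$ with
\[
\E[\phi(w^{(1)})]\le\E[\phi(\sigma\zeta)]\ \mbox{ for all convex }\phi:\R^n\to\R,\qquad \E\|w^{(2)}\|^2\le\nu^2 .
\]
\end{assumption}

\begin{remark}
A $\mu$-co-coercive map satisfies Assumption \ref{as:F} with $L=1/\mu$. With $\sigma=0$, Assumption \ref{as:noise} is the usual bounded-variance model, as in \cite{apj}. Both parts of the error have mean zero, and their laws may depend on $x$. The first part covers all sub-Gaussian noise. Indeed, by \cite[Theorem 1.1]{vh}, a centered vector $w$ with $\PP(|\langle v,w\rangle|>t)\le2e^{-t^2/(2\sigma_0^2)}$ for all unit $v$ and $t\ge0$ satisfies the condition on $w^{(1)}$ with $\sigma$ a universal multiple of $\sigma_0$.
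\end{remark}

\begin{assumption}\label{as:slater}
There are $\bar x\in\R^n$ and $\bar s,\rho,D>0$ such that
\[
F(\bar x)\in X_{\bar s},\qquad F(\bar x)+\rho\B\subseteq X,\qquad \|\bar x\|\le D,\qquad 2\gap(\bar x)<\rho D .
\]
\end{assumption}

Such constants exist exactly when some control has its response in the interior of $X$. The method uses $X,L,\sigma,\nu$ and $D$, but it does not need to know $\bar x$. The proofs of all lemmas are in the appendix.

\begin{lemma}\label{lem:geo}
Let $X_s\neq\emptyset$ and $\lambda\in(0,1]$.

(a) The core $X_s$ is a compact convex subset of $X$, and $\lambda X_s+(1-\lambda)X\subseteq X_{\lambda s}$. In particular, $X_s\subseteq X_{\lambda s}$ and $h_{\lambda s}\le\lambda h_s$.

(b) If $y,y'\in X$, then $\lambda M(y)\subseteq M(\lambda y+(1-\lambda)y')$, and $|\langle v,x\rangle|\le d(y,x)$ for all $v\in M(y)$ and $x\in\R^n$.

(c) If $y\in X_s$, then $\PP(s\zeta\in M(y))\ge\frac12$, $\ \frac{2s}3\B\subseteq M(y)$, and $\E\|\zeta\|_{M(y)}\le\frac5{2s}$.
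\end{lemma}

By (b) and (c), $\gap(x)\ge\frac{2s}{3}\|x\|$ whenever $F(x)\in X_s$. So the minimum in \eqref{core} is attained for every $s\in(0,\bar s]$.

We will search for controls in the ball $D\B$. Call $(x,u)$ a \emph{$D$-pair} if $\|x\|\le D$ and $u=F(x)+\alpha x$, where $\alpha\ge0$, and $\alpha=0$ if $\|x\|<D$. For a compact convex set $Z$, let $g_Z(x)\triangleq\max_{y\in Z}\langle -y,x\rangle$. The subgradients of $g_Z$ at $x$ are the vectors $-y$ with $y\in\argmin_Z\langle\cdot,x\rangle$.

\begin{lemma}\label{lem:ex}
Let Assumption \ref{as:F} hold.

(a) If $\langle u-u',x-x'\rangle\ge0$, and in particular if $(x,u)$ and $(x',u')$ are $D$-pairs, then
\begin{equation}\label{exchange}
d(u,x')+d(u',x)\le d(u,x)+d(u',x').
\end{equation}

(b) Let $g:\R^n\to\R$ be convex, and let $C$ be nonempty, compact and convex. Then some $z\in C$ minimizes $\langle F(z),\cdot\rangle+g$ over $C$. We call such a point an equilibrium of $(g,C)$.
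\end{lemma}

\section{PROPOSED METHOD}\label{sec:method}
The benchmark $\Gamma$ depends on the unknown map. Our first step is to replace it by a sufficient condition that involves only $X$ and the response at one control.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:F} and \ref{as:slater} hold, and let $0<s\le\bar s$. If $F(x)\in X$ and $\gap(x)\le\frac12h_s(x)$, then
\[
\langle y-F(x),x\rangle\ge0\quad\forall y\in X_s,\qquad\quad \gap(x)\le\tfrac st\,\Gamma(t)\quad\forall t\in[s,\bar s].
\]
\end{proposition}
\begin{proof}
For $y\in X_s$ we have $\langle y-F(x),x\rangle=d(y,x)-\gap(x)\ge\frac12h_s(x)\ge0$. Next, take any $x'$ with $F(x')\in X_t$. Lemma \ref{lem:geo}(a), inequality \eqref{exchange} and $d(F(x),x')\ge0$ give
\[
\tfrac{2t}s\gap(x)\le\tfrac ts h_s(x)\le h_t(x)\le d(F(x'),x)\le\gap(x)+\gap(x').
\]
Since $2t/s-1\ge t/s$, the second claim follows.
\end{proof}

Algorithm \ref{alg} maintains a point $y_k$ inside $X$ that estimates the response at $x_k$. At each iteration it pulls a Gaussian core slightly toward the previous estimate, which gives a target $Z_k$. It then solves the inverse problem for $Z_k$ approximately, allowing an error in a fixed fraction of $M(y_{k-1})$. This is done by the subroutine {\sc Solve} of Lemma \ref{lem:solve}. The pull toward $y_{k-1}$ ensures that an error which is small in the old Macbeath region is also small in the new one, however far the response moves.

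\begin{algorithm}[htbp]
\caption{Recentered Interior Target (RIT) method}\label{alg}
{\bf Input}: $s>0$, $\delta\in(0,1)$, any $y_0\in X_{s/6}$, and $Q=\lceil\log_2(2+20\Delta/s+300LD\Delta/s^2)\rceil$;\\
{\bf for $k=1,\dots,Q$ do}\\
\mbox{\quad} $Z_k=\frac9{10}X_{s/6}+\frac1{10}y_{k-1}$ and $K_k=\frac1{30}M(y_{k-1})$;\\
\mbox{\quad} $(x_k,y_k)=\mbox{\sc Solve}(Z_k,K_k,\delta/Q)$;\\
\mbox{\quad} {\bf if} $d(y_k,x_k)\le\frac94h_{s/6}(x_k)$ {\bf then return} $\hat x=x_k$;\\
{\bf end for}\\
{\bf return} $\hat x=0$.
\end{algorithm}

We measure cost by the number of evaluations of $G$. The other operations are convex programs determined by $X$ and the collected samples. We assume that they are solved exactly and make no claim about their running time.

\subsection{Convergence Analysis}\label{sec:rate}
Lemma \ref{lem:solve} specifies the subroutine. Lemma \ref{lem:step} is the one-step estimate on which the method rests.

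\begin{lemma}\label{lem:solve}
Let Assumptions \ref{as:F} and \ref{as:noise} hold. Let $Z$ be nonempty, compact and convex, and let $K$ be a symmetric convex body with $\kappa^{-1}\B\subseteq K\subseteq\Delta\B$ and $\E\|\zeta\|_K\le\kappa$. Put $J=\lceil\log_2(2+10\kappa^2LD\Delta)\rceil$. There is a procedure $\mbox{\sc Solve}(Z,K,\delta)$ that makes
\[
\mathcal O\Big(\big(J^3\kappa^2(\sigma+\nu)^2+J^2\kappa LD+J\big)\log^2(2J/\delta)\Big)
\]
oracle calls and returns $x\in D\B$ and $y\in\argmin_Z\langle\cdot,x\rangle$. With probability at least $1-\delta$, there is a $D$-pair $(x,u)$ with $u\in y+K$.
\end{lemma}

By induction and Lemma \ref{lem:geo}(a), every $y_k$ in Algorithm \ref{alg} lies in $X_{3s/20}$. Lemma \ref{lem:geo}(c) therefore gives
\begin{equation}\label{inner}
\tfrac s{10}\B\subseteq M(y_k),\qquad \E\|\zeta\|_{M(y_k)}\le\tfrac{50}{3s}.
\end{equation}
Thus every call of {\sc Solve} can be made with $\kappa=500/s$. We say that the $k$th call \emph{succeeds} if there is a $D$-pair $(x_k,u_k)$ with $u_k\in y_k+K_k$.

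\begin{lemma}\label{lem:step}
Suppose that the first $k$ calls succeed, and write $d_k=d(y_k,x_k)$. Then
\[
u_k\in y_k+\tfrac13M(y_k)\subseteq X\qquad\mbox{and}\qquad d(u_k,x_k)\le\tfrac43d_k .
\]
If $k\ge2$, then also
\begin{equation}\label{contract}
d_k\le\tfrac98h_{s/6}(x_k)+\tfrac14d_{k-1}.
\end{equation}
\end{lemma}

We can now prove the upper bound.

\begin{theorem}[Exact feasibility and convergence rate]\label{th:rate}
Let Assumptions \ref{as:F}--\ref{as:slater} hold, let $0<s\le\bar s$, and put $\Lambda=\log(e+(\Delta+LD)/s)$. Algorithm \ref{alg} makes
\begin{equation}\label{complexity}
\mathcal O\left(\Big(\Lambda^4\frac{(\sigma+\nu)^2}{s^2}+\Lambda^3\frac{LD}s+\Lambda^2\Big)\log^2\frac{2\Lambda}\delta\right)
\end{equation}
oracle calls. With probability at least $1-\delta$, its output satisfies
\[
F(\hat x)\in X,\qquad \langle y-F(\hat x),\hat x\rangle\ge0\quad\forall y\in X_s,\qquad
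\gap(\hat x)\le\min\Big\{\Gamma(s),\ \frac s{\bar s}\gap(\bar x)\Big\}.
\]
\end{theorem}
\begin{proof}
Both $Q$ and $J$ are $\mathcal O(\Lambda)$, so \eqref{complexity} follows from Lemma \ref{lem:solve}. With probability at least $1-\delta$ every call succeeds, and we work on this event. By Proposition \ref{prop} and $\Gamma(\bar s)\le\gap(\bar x)$, it is enough to prove that $F(\hat x)\in X$ and $\gap(\hat x)\le\frac12h_s(\hat x)$.

(i) Suppose that the test is passed at iteration $k$. Lemmas \ref{lem:step} and \ref{lem:geo}(a), together with $F(\bar x)\in X_s$, give $u_k\in X$ and
\begin{equation}\label{stop}
d(u_k,x_k)\le3h_{s/6}(x_k)\le\tfrac12h_s(x_k)\le\tfrac12d(F(\bar x),x_k).
\end{equation}
Applying \eqref{exchange} to the $D$-pairs $(\bar x,F(\bar x))$ and $(x_k,u_k)$, we get $d(F(\bar x),x_k)\le\gap(\bar x)+d(u_k,x_k)$. With \eqref{stop}, this yields
\[
\rho\|x_k\|\le d(F(\bar x),x_k)\le2\gap(\bar x)<\rho D .
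\]
Hence $\|x_k\|<D$ and $u_k=F(x_k)$. So $x_k$ is feasible, and \eqref{stop} is the required bound on its gap.

(ii) Suppose that the test is never passed. Then $\frac98h_{s/6}(x_k)<\frac12d_k$ for every $k$, and \eqref{contract} gives $d_k\le\frac12d_{k-1}$ for $k\ge2$. Since $d_1\le D\Delta$, Lemma \ref{lem:geo}(b) and \eqref{inner} imply
\[
\tfrac s{10}\|x_Q\|\le d_Q\le2^{1-Q}D\Delta .
\]
By the choice of $Q$, we have $\|x_Q\|<D$ and $L\|x_Q\|\le s/15$. Therefore $u_Q=F(x_Q)$ and
\[
F(0)\in u_Q+\tfrac s{15}\B\subseteq y_Q+\tfrac13M(y_Q)+\tfrac23M(y_Q)\subseteq X .
\]
In this case $\hat x=0$ is an exact solution of \eqref{sivi}.
\end{proof}

\begin{remark}
The output satisfies \eqref{sivi} with no error term, except that $y$ ranges over the core. Suppose, for instance, that $F(x)$ minimizes $\varphi(y)-\langle x,y\rangle$ for an unknown cost $\varphi$. Then the induced response is feasible and $\varphi(F(\hat x))\le\inf_{X_s}\varphi$. The dimension does not appear explicitly in \eqref{complexity}, although $L$, $D$ and $\Delta$ may grow with it. We have not optimized the powers of $\Lambda$, and we do not claim that the lower-order term $LD/s$ is optimal.
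\end{remark}

\begin{corollary}[Almost sure convergence]
Let Assumptions \ref{as:F}--\ref{as:slater} hold. For $j\ge1$, let $\hat x_j$ be the output of Algorithm \ref{alg} with $s=2^{-j}\bar s$ and $\delta=(j+1)^{-2}$. Almost surely, for all large $j$ the control $\hat x_j$ is feasible and $\gap(\hat x_j)\le2^{-j}\gap(\bar x)$. Moreover, the distance from $\hat x_j$ to the solution set of \eqref{sivi} tends to zero almost surely.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{th:rate} and the Borel--Cantelli lemma. The sequence lies in $D\B$. By continuity, each of its limit points is feasible and has zero gap, and so solves \eqref{sivi}.
\end{proof}

The next theorem shows that $\Gamma$ cannot be improved upon at any instance. The method is told $F$, and the only unknown is a small constant shift of the response.

\begin{theorem}[Lower bound at every instance]\label{th:lower}
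Let Assumptions \ref{as:F} and \ref{as:slater} hold. Let $0<s<\bar s$, $\sigma>0$ and $N\le\sigma^2/(90s^2)$. Draw $b\sim\mathcal N(0,10s^2I_n)$, and let the oracle return $F(x)+b+\sigma\xi$ with $\xi\sim\mathcal N(0,I_n)$. Let $\hat x$ be the output of any randomized method that makes at most $N$ calls and may depend on $F,X,\sigma$ and $s$. Then, with probability at least $1/8$,
\[
F(\hat x)+b\notin X\qquad\mbox{or}\qquad \max_{y\in X}\langle F(\hat x)+b-y,\hat x\rangle\ge\Gamma(s).
\]
\end{theorem}
\begin{proof}
We first construct a deterministic comparison point. For $D'\ge D$, let $x'$ be an equilibrium of $(g_{X_s},D'\B)$. Its optimality condition gives a $D'$-pair $(x',y')$ with $y'\in\argmin_{X_s}\langle\cdot,x'\rangle$. By Lemma \ref{lem:geo}(a),
\[
d(y',x')=h_s(x')\le(s/\bar s)\,d(F(\bar x),x').
\]
Inequality \eqref{exchange} then gives $(1-s/\bar s)\rho\|x'\|\le(1-s/\bar s)\,d(F(\bar x),x')\le\gap(\bar x)$. For $D'$ large enough we thus have $\|x'\|<D'$, and hence
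\[
y'=F(x')\in X_s,\qquad h_s(x')=\gap(x')\ge\Gamma(s).
\]

We may assume that the method makes exactly $N$ calls. Once the known values of $F$ are subtracted, its data are $b+\sigma\xi_1,\dots,b+\sigma\xi_N$, regardless of the query points. Let $\hat b$ be the posterior mean of $b$, and put
\[
t^2=\Big(\frac1{10s^2}+\frac N{\sigma^2}\Big)^{-1}\ge9s^2 .
\]
Then $b=\hat b+t\zeta$, where the standard Gaussian vector $\zeta$ is independent of $(\hat b,\hat x)$. Also $\hat b\sim\mathcal N(0,(10s^2-t^2)I_n)$. Since $10s^2-t^2\le s^2$, Lemma \ref{lem:geo}(c) shows that $\hat b\in M(y')$ with probability at least $1/2$.

Condition on $(\hat b,\hat x)$ with $\hat b\in M(y')$, and set $y=F(\hat x)+\hat b$. The true response at $\hat x$ is $y+t\zeta$. If $y\notin X_t$, this response is infeasible with conditional probability greater than $1/4$.

If $y\in X_t$, apply \eqref{exchange} to $(\hat x,y)$ and $(x',y'+\hat b)$, which lie on the graph of the monotone map $F+\hat b$. This gives
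\[
d(y,\hat x)\ge d(y,x')+d(y'+\hat b,\hat x)-d(y'+\hat b,x').
\]
The first term on the right is at least $h_t(x')\ge3h_s(x')$. The second is nonnegative, because $y'+\hat b\in X$. The subtracted term is at most $2d(y',x')=2h_s(x')$, by Lemma \ref{lem:geo}(b). Hence $d(y,\hat x)\ge h_s(x')\ge\Gamma(s)$. The true gap equals $d(y,\hat x)+t\langle\zeta,\hat x\rangle$, so it is at least $\Gamma(s)$ with conditional probability at least $1/2$.

In both cases the stated event has conditional probability at least $1/4$. Its probability is therefore at least $1/8$.
\end{proof}

\begin{remark}\label{rem:match}
The two theorems can be compared on the same family of problems. Let $400s\le S\le\bar s/2$, and fix $x$ with $F(x)\in X_{2S}$. Lemma \ref{lem:geo}(c) and Markov's inequality give $b\in\frac12M(F(x))$ with probability at least $0.98$. On that event, $F(x)+b\in\frac12F(x)+\frac12X$, and the shift multiplies the gap of $x$ by at most $3/2$.

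Apply this to $\bar x$ and to a minimizer in the definition of $\Gamma(2S)$. With probability at least $0.96$, the map $F+b$ satisfies Assumption \ref{as:slater} with constants $(\bar s/2,\rho/2,3D)$, and its own benchmark at scale $S$ is at most $\frac32\Gamma(2S)$. Now use Theorem \ref{th:rate} with $\delta=0.01$. On this family, the smallest gap that $N$ samples can guarantee together with feasibility, at confidence $0.95$, lies between
\[
\Gamma\Big(\frac{\sigma}{\sqrt{90N}}\Big)\qquad\mbox{and}\qquad \frac32\,\Gamma\Big(\tilde{\mathcal O}\Big(\frac\sigma{\sqrt N}+\frac{LD}N\Big)\Big).
\]
This holds once the last argument is at most $\bar s$ and $N$ exceeds the purely logarithmic term in \eqref{complexity}.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
We now compute the core for two kinds of target. In both examples the noise is $\mathcal N(0,\sigma^2I_n)$, so $\nu=0$ and the total variance is $n\sigma^2$.

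{\bf Example 1.} Let $X=\{y:\langle a_i,y\rangle\le\gamma_i,\ i=1,\dots,p\}$ be a polytope with $\|a_i\|=1$. The target and the noise of the network equilibrium control problem in \cite{apj} have this form, with $p$ about $2n$. Let $X^{-t}$ be the polytope obtained by lowering each $\gamma_i$ by $t$, and put $\ell=\sqrt{2\log(4p)}$. A union bound and Lemma \ref{lem:geo}(c) give
\[
X^{-\ell s}\subseteq X_s\subseteq X^{-2s/3}.
\]
We may therefore take $\bar s=\rho/\ell$. For $0<t\le\rho$, Theorem \ref{th:rate} with $s=t/\ell$ yields a feasible control that satisfies the inequality in \eqref{sivi} for all $y\in X^{-t}$ and has gap at most $(t/\rho)\gap(\bar x)$. The number of samples is
\[
\tilde{\mathcal O}\Big(\frac{\sigma^2\log p}{t^2}+\frac{LD\sqrt{\log p}}t+1\Big).
\]
The Euclidean bounds of \cite{chenluo,jlz,alacaoglu,leekim} have leading term $n\sigma^2/t^2$ at residual $t$.

To see that a vanishing residual does not bring feasibility, take $X=[0,1]^n$ and $F(x)=x-\mathbf 1$, where $\mathbf 1$ is the vector of ones. Let $\bar w_k$ be the error of the $k$th batch average, and let $\mathbf P_X$ be the projection onto $X$. The method of \cite{apj} with unit step gives $F(x_{k+1})=\mathbf P_X(\bar w_k-\mathbf 1)-\bar w_k$. A coordinate of this vector is negative whenever the same coordinate of $\bar w_k$ is positive. Thus $x_{k+1}$ is feasible with probability at most $2^{-n}$, for every $k$ and all batch sizes.

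{\bf Example 2.} Let $X=r\B$, and suppose that $a\triangleq3s+8ns^2/r\le r$. We claim that
\begin{equation}\label{ball}
\max\Big\{\frac{2s}3,\frac{ns^2}{6r}\Big\}\|x\|\le h_s(x)\le a\|x\| .
\end{equation}
For the upper bound, let $\|y\|\le r-a$. With probability at least $3/4$, both $\langle y,\zeta\rangle\le1.2r$ and $\|\zeta\|^2\le8n$. In that case $\|y+s\zeta\|^2\le r(r-a)+2.4rs+8ns^2\le r^2$, so $y\in X_s$.

For the lower bound, let $y\in X_s$. Lemma \ref{lem:geo}(c) gives $r-\|y\|\ge2s/3$. The median of $\|\zeta\|^2$ exceeds $n/3$, so the event $\{\langle y,\zeta\rangle\ge0,\ \|\zeta\|^2\ge n/3\}$ has probability greater than $1/4$. It must therefore meet the event $\{y+s\zeta\in X\}$. Hence $\|y\|^2\le r^2-ns^2/3$, which proves \eqref{ball}.

Now take $F(x)=x+2rv$ for a unit vector $v$. Assumption \ref{as:slater} holds with $\bar x=-2rv$, $\rho=r$, $\bar s=r/(6\sqrt n)$ and $D=5r$. Every feasible control has norm at least $r$, and the control $-(r+a)v$ has response in $X_s$ and gap at most $2ra$. So $\Gamma(s)$ is within constant factors of $rs+ns^2$. Suppose that $N$ exceeds $r^2/\sigma^2+n\sigma^2/r^2$ by logarithmic factors. By Remark \ref{rem:match}, the optimal gap is then
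\[
\frac{r\sigma}{\sqrt N}+\frac{n\sigma^2}N
\]
up to logarithms. The dimension enters only through the $1/N$ term.

This example also shows why the norm has to change along the way. Suppose that a target $Z$ and a symmetric tolerance $K$ with $Z+K\subseteq X$ are fixed in advance, and that $K$ contains the error $s\zeta$ of a sample mean with probability at least $1/2$. Then $K$ contains a vector $x$ with $\|x\|\ge s\sqrt{n/3}$, and $d(y,x)\ge\|x\|^2\ge s\sqrt{n/3}\,\|x\|$ for every $y\in Z$. In contrast, \eqref{ball} gives $h_s(x)\le11s\|x\|$ when $ns\le r$. Every fixed tolerance thus loses a factor of order $\sqrt n$ in some direction.

\appendix
\section{APPENDICES}
This section contains the proofs of Lemmas \ref{lem:geo}--\ref{lem:step}.

\medskip
{\bf Proof of Lemma \ref{lem:geo}.}
Let $y\in X_s$. Any halfspace containing $X$ contains $y+s\zeta$ with probability at least $3/4$. The $3/4$ quantile of the standard normal law exceeds $2/3$, so the halfspace contains $y+\frac{2s}3\B$. Hence $y+\frac{2s}3\B\subseteq X$.

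(a) The function $y\mapsto\PP(y+s\zeta\in X)$ is continuous. It is also log-concave, because a convolution of log-concave functions is log-concave \cite{prekopa}. So $X_s$ is a closed convex subset of $X$. If $y+s\zeta\in X$ and $y'\in X$, then $\lambda y+(1-\lambda)y'+\lambda s\zeta\in X$, which proves the inclusion. Taking $y'=y$ gives $X_s\subseteq X_{\lambda s}$. Taking $y'$ with $d(y',x)=0$ gives $h_{\lambda s}(x)\le\lambda h_s(x)$.

(b) If $v\in M(y)$, then $y\pm v\in X$. Hence $\lambda y+(1-\lambda)y'\pm\lambda v\in X$ and $d(y,x)\pm\langle v,x\rangle=d(y\pm v,x)\ge0$.

(c) Each of the events $y\pm s\zeta\in X$ has probability at least $3/4$, which gives the first claim. The second was shown above. Consequently $\|s\zeta\|_{M(y)}$ has a median of at most $1$ and is a $\frac32$-Lipschitz function of $\zeta$. By the Gaussian Poincar\'e inequality, its standard deviation is at most $\frac32$. A mean and a median differ by at most one standard deviation, so $\E\|s\zeta\|_{M(y)}\le\frac52$. \hfill$\square$

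\medskip
{\bf Proof of Lemma \ref{lem:ex}.}
The right side of \eqref{exchange} minus its left side equals $\langle u-u',x-x'\rangle$. This is nonnegative for $D$-pairs, since they form the graph of the sum of $F$ and the normal cone of $D\B$. For (b), apply Brouwer's theorem to the continuous map
\[
z\mapsto\argmin_{x\in C}\big\{\langle F(z),x\rangle+g(x)+\tfrac12\|x-z\|^2\big\}
\]
of $C$ into itself. Each of its fixed points is an equilibrium. \hfill$\square$

\medskip
{\bf Proof of Lemma \ref{lem:solve}.}
Step 1 is a stochastic form of dual extrapolation \cite{nesterov,jnt}, with the Gaussian smoothing potential of \cite{alst}. Step 2 uses accuracy certificates \cite{nor} and selection by medians \cite{ny}. Step 3 is recursive regularization \cite{az} with unsquared penalties. It relies on the Br{\o}ndsted--Rockafellar argument for monotone operators \cite{bs}.

Write $|x|=\max_{v\in K}\langle v,x\rangle$ for the norm dual to $\|\cdot\|_K$, and put $\omega=\kappa(\sigma+\nu)$. The hypotheses give $\|v\|_K\le\kappa\|v\|$ and $\kappa^{-1}\|x\|\le|x|\le\Delta\|x\|$. If $w_1,\dots,w_T$ are the errors of successive, possibly adaptive, oracle calls, then
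\begin{equation}\label{avg}
\E\Big\|\sum_{t=1}^Tw_t\Big\|_K\le\omega\sqrt T .
\end{equation}
Indeed, Assumption \ref{as:noise} lets us replace $w^{(1)}_T,\dots,w^{(1)}_1$ by independent copies of $\sigma\zeta$, in that order, so these parts contribute at most $\kappa\sigma\sqrt T$. The parts $w^{(2)}_t$ are martingale differences and contribute at most $\kappa\nu\sqrt T$.

\smallskip
\emph{Step 1: a weak solution.} Let $f:\R^n\to\R$ be convex, let $c\in D\B$ and $R>0$, and set $C=\{z\in D\B:|z-c|\le R\}$. Using $2T$ calls, we construct $x_1,\dots,x_T\in C$ such that
\[
\mathcal E\triangleq\max_{z\in C}\frac1T\sum_{t=1}^T\big(\langle F(x_t),x_t-z\rangle+f(x_t)-f(z)\big)
\]
satisfies
\begin{equation}\label{weak}
\E[\mathcal E]\le R\,\epsilon_T,\qquad\mbox{where }\ \epsilon_T\triangleq\frac{9\omega}{\sqrt T}+\frac{2\kappa LD}T .
\end{equation}
Translate the variable so that $c=0$. Then $\|z\|\le\min\{\kappa R,2D\}$ on $C$. Define
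\[
\lambda=2L+\frac{\nu\sqrt T}{\kappa R},\qquad \beta=\frac{R\omega}{\sqrt T},\qquad U(\theta)=R\,\E\|\theta+\sigma\sqrt T\zeta\|_K .
\]
We have $U\ge R\|\cdot\|_K$ by Jensen's inequality, and $U(0)\le T\beta$. So the convex conjugate of $U$ satisfies $-T\beta\le U^*\le0$ on $C$. Let
\[
V_t(\theta)=\max_{z\in C}\big\{\langle\theta,z\rangle-U^*(z)-\tfrac\lambda2\|z\|^2-tf(z)\big\}.
\]
This function is convex. Its gradient is the unique maximizer and is $1/\lambda$-Lipschitz.

We claim that, for fixed $\theta$ and real $a$, the error $w$ of a fresh call satisfies
\begin{equation}\label{pot}
V_t(\theta)\le\E[V_t(\theta+aw)]\le V_t(\theta)+a^2\beta .
\end{equation}
The first inequality is Jensen's. For the second, Assumption \ref{as:noise} gives
\[
\E[U(\theta+2aw^{(1)})]\le R\,\E\big\|\theta+\sigma\sqrt{T+4a^2}\,\zeta\big\|_K\le U(\theta)+2a^2R\kappa\sigma/\sqrt T .
\]
By Fenchel duality, $V_t(\theta)=\inf_v\{U(\theta-v)+q_t(v)\}$, where $q_t(v)=\max_{z\in C}\{\langle v,z\rangle-\frac\lambda2\|z\|^2-tf(z)\}$. Applying the last bound at $\theta-v$ and taking the infimum over $v$, we get
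\[
\E[V_t(\theta+2aw^{(1)})]\le V_t(\theta)+2a^2R\kappa\sigma/\sqrt T .
\]
Smoothness gives
\[
\E[V_t(\theta+2aw^{(2)})]\le V_t(\theta)+2a^2\nu^2/\lambda\le V_t(\theta)+2a^2R\kappa\nu/\sqrt T .
\]
Averaging these two bounds and using convexity proves \eqref{pot}.

Starting from $\theta_0=0$, compute for $t=1,\dots,T$
\[
z_t=\nabla V_{t-1}(\theta_{t-1}),\qquad x_t=\nabla V_t\big(\theta_{t-1}-G(z_t,\xi_t')\big),\qquad \theta_t=\theta_{t-1}-G(x_t,\xi_t).
\]
Let $w_t'$ and $w_t$ be the errors of these two calls. Fix $t$, and put $p_0=\theta_{t-1}-F(z_t)$, $p=p_0-w_t'$ and $e_t=F(z_t)-F(x_t)$. The function $B(v)=V_t(p+v)-V_t(p)-\langle v,x_t\rangle$ is convex and satisfies $0\le B(v)\le\|v\|^2/(2\lambda)$. Since $\theta_{t-1}-F(x_t)=p+e_t+w_t'$,
\begin{align*}
&V_t(\theta_{t-1}-F(x_t))+\langle F(x_t),x_t\rangle+f(x_t)\\
&\qquad=\langle\theta_{t-1},x_t\rangle-U^*(x_t)-\tfrac\lambda2\|x_t\|^2-(t-1)f(x_t)+B(e_t+w_t')\\
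&\qquad\le V_{t-1}(\theta_{t-1})-\tfrac\lambda2\|x_t-z_t\|^2+\tfrac12B(2e_t)+\tfrac12B(2w_t').
\end{align*}
The inequality uses the convexity of $B$ and the strong concavity of the objective that defines $V_{t-1}$. Because $\lambda\ge2L$, we have $\frac12B(2e_t)\le\|e_t\|^2/\lambda\le\frac\lambda2\|x_t-z_t\|^2$. Moreover,
\[
B(2w_t')\le B(2w_t')+B(-2w_t')=V_t(p_0+w_t')+V_t(p_0-3w_t')-2V_t(p_0-w_t').
\]
The point $p_0$ is determined before $w_t'$ is drawn, so \eqref{pot} gives $\E[B(2w_t')]\le10\beta$. Likewise, $\E[V_t(\theta_t)]\le\E[V_t(\theta_{t-1}-F(x_t))]+\beta$. Summing over $t$ and using $V_0(0)\le T\beta$, we obtain
\[
\E\Big[V_T(\theta_T)+\sum_{t=1}^T\big(\langle F(x_t),x_t\rangle+f(x_t)\big)\Big]\le7T\beta .
\]
For every $z\in C$, we also have $\frac\lambda2\|z\|^2\le2\kappa LDR+T\beta$ and
\[
V_T(\theta_T)\ge-\sum_{t=1}^T\langle F(x_t),z\rangle-Tf(z)-R\Big\|\sum_{t=1}^Tw_t\Big\|_K-\tfrac\lambda2\|z\|^2 .
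\]
Together with \eqref{avg}, these inequalities prove \eqref{weak}.

Let $c^+=\frac1T\sum_tx_t\in C$. By monotonicity of $F$ and convexity of $f$,
\begin{equation}\label{minty}
\langle F(z),c^+-z\rangle+f(c^+)-f(z)\le\mathcal E\qquad\forall z\in C .
\end{equation}
Taking $z=c^+$ shows that $\mathcal E\ge0$.

\smallskip
\emph{Step 2: high probability.} Let $m$ be odd, and run Step 1 independently $m$ times. By Markov's inequality, some run has $\mathcal E\le4R\epsilon_T$, except with probability at most $4^{-m}$.

For a given run, estimate $\mathcal E$ by replacing each $F(x_t)$ with a fresh sample, whose error we denote by $w_t''$. The estimation error is at most
\[
\frac1T\Big|\sum_t\langle w_t'',x_t-c\rangle\Big|+\frac RT\Big\|\sum_tw_t''\Big\|_K .
\]
The summands of the first sum are conditionally independent and centered, with second moments at most $(\sigma+\nu)^2\|x_t-c\|^2\le\omega^2R^2$. With \eqref{avg}, the expected error is at most $2\beta\le R\epsilon_T/4$. By the inequalities of Markov and Hoeffding, the median of $m$ independent estimates is within $R\epsilon_T$ of $\mathcal E$, except with probability at most $e^{-m/8}$.

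Select the run with the smallest median. This uses $m(m+2)T$ calls in all. Except with probability at most $(m+1)e^{-m/8}$, the selected run has $\mathcal E\le6R\epsilon_T$.

\smallskip
\emph{Step 3: localization.} Let $\tau=1/(20J)$, and let $T$ be the least positive integer with $\epsilon_T\le\tau/36$. Set $g_0=g_Z$, $c_0=0$ and $R_j=2^{-j}D\Delta$. For $j=0,\dots,J-1$, apply Step 2 with center $c_j$, radius $3R_j$, and
\[
f_j=g_j+\tau|\cdot-c_j|,\qquad C_j=\{z\in D\B:|z-c_j|\le3R_j\}.
\]
Call the resulting average $c_{j+1}$, and put $g_{j+1}=f_j+\tau|\cdot-c_{j+1}|$. Assume that all $J$ applications succeed. Then \eqref{minty} reads
\begin{equation}\label{stage}
\langle F(z),c_{j+1}-z\rangle+f_j(c_{j+1})-f_j(z)\le\tau R_j/2\qquad\forall z\in C_j .
\end{equation}

We show by induction that $(g_j,D\B)$ has an equilibrium $z_j^*$ with $|z_j^*-c_j|\le R_j$. For $j=0$, any equilibrium will do. Given $z_j^*$, we have $\langle F(z_j^*),c_{j+1}-z_j^*\rangle+g_j(c_{j+1})-g_j(z_j^*)\ge0$. So \eqref{stage} at $z=z_j^*$ gives
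\[
|c_{j+1}-c_j|\le|z_j^*-c_j|+R_j/2\le3R_j/2 .
\]
Now let $z_{j+1}^*$ be an equilibrium of $(g_{j+1},C_j)$. Comparing it with $c_{j+1}\in C_j$ and using \eqref{stage},
\[
\tau|z_{j+1}^*-c_{j+1}|\le\langle F(z_{j+1}^*),c_{j+1}-z_{j+1}^*\rangle+f_j(c_{j+1})-f_j(z_{j+1}^*)\le\tau R_{j+1}.
\]
It follows that $|z_{j+1}^*-c_j|\le2R_j$, so the constraint $|z-c_j|\le3R_j$ is inactive. By convexity, $z_{j+1}^*$ is an equilibrium of $(g_{j+1},D\B)$. This completes the induction.

\smallskip
\emph{Step 4: the output.} Let $g$ equal $g_Z$ on $D\B$ and $+\infty$ elsewhere. The function $g_J$ differs from $g_Z$ by $2J$ penalties, each with subgradients in $\tau K$. Hence there is $v^\circ\in\partial g(z_J^*)$ with $\|F(z_J^*)+v^\circ\|_K\le\frac1{10}$. We also have $\|F(x)-F(x')\|_K\le\kappa^2L|x-x'|$ for all $x,x'$, and $\kappa^2LR_J\le\frac1{10}$ by the choice of $J$.

Form $m$ independent averages of $T$ samples at $c_J$. By \eqref{avg} and the inequalities of Markov and Hoeffding, more than half of them are within $\epsilon_T$ of $F(c_J)$ in the norm $\|\cdot\|_K$, except with probability at most $e^{-m/8}$. Let $\hat F$ be one of the averages that is within $2\epsilon_T$ of more than half of them, or the first average if there is none. Outside the exceptional event, $\|\hat F-F(c_J)\|_K\le3\epsilon_T\le\frac1{10}$. Therefore $\|\hat F+v^\circ\|_K\le\frac3{10}$.

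Let $x$ minimize $\langle\hat F,\cdot\rangle+g+\frac12|\cdot-c_J|$. Its optimality condition provides $v\in\partial g(x)$ with $\|\hat F+v\|_K\le\frac12$. Write $v=-y+\alpha x$, where $y\in\argmin_Z\langle\cdot,x\rangle$ and $\alpha x$ is normal to $D\B$ at $x$. The procedure returns $(x,y)$.

Comparing the objective at $x$ and at $z_J^*$, and using $v^\circ\in\partial g(z_J^*)$, we get
\[
\tfrac12|x-c_J|\le\tfrac12R_J-\langle\hat F+v^\circ,x-z_J^*\rangle\le\tfrac12R_J+\tfrac3{10}\big(|x-c_J|+R_J\big).
\]
Thus $|x-c_J|\le4R_J$. For $u=F(x)+\alpha x$, we conclude that
\[
\|u-y\|_K\le\|F(x)-F(c_J)\|_K+\|F(c_J)-\hat F\|_K+\|\hat F+v\|_K\le\tfrac4{10}+\tfrac1{10}+\tfrac12=1 .
\]
The total failure probability is at most $J(m+2)e^{-m/8}$, which is below $\delta$ for some odd $m=\mathcal O(\log(2J/\delta))$. The number of calls is $\mathcal O(Jm^2T)$, and $T=\mathcal O(1+J^2\omega^2+J\kappa LD)$. \hfill$\square$

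\medskip
{\bf Proof of Lemma \ref{lem:step}.}
Since $y_k\in\frac1{10}y_{k-1}+\frac9{10}X$, Lemma \ref{lem:geo}(b) gives $\frac1{10}M(y_{k-1})\subseteq M(y_k)$. Hence $K_k\subseteq\frac13M(y_k)$, and $u_k\in y_k+\frac13M(y_k)\subseteq X$. By Lemma \ref{lem:geo}(b) again, the depths of $u_k$ and $y_k$ are comparable in every direction:
\begin{equation}\label{compare}
\tfrac23d(y_k,x)\le d(u_k,x)\le\tfrac43d(y_k,x)\qquad\forall x\in\R^n .
\end{equation}
Taking $x=x_k$ gives $d(u_k,x_k)\le\frac43d_k$.

Now let $k\ge2$. Use \eqref{compare} at indices $k-1$ and $k$, and apply \eqref{exchange} to the $D$-pairs $(x_{k-1},u_{k-1})$ and $(x_k,u_k)$. Since $d(u_k,x_{k-1})\ge0$, we obtain
\[
\tfrac23d(y_{k-1},x_k)\le d(u_{k-1},x_k)\le d(u_{k-1},x_{k-1})+d(u_k,x_k)\le\tfrac43(d_{k-1}+d_k).
\]
Finally, $y_k$ minimizes $d(\cdot,x_k)$ over $Z_k$, so
\[
d_k=\tfrac9{10}h_{s/6}(x_k)+\tfrac1{10}d(y_{k-1},x_k)\le\tfrac9{10}h_{s/6}(x_k)+\tfrac15(d_{k-1}+d_k).
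\]
Rearranging gives \eqref{contract}. \hfill$\square$

\end{document}
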